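# Constraint Modification Under Input Saturation: A Staircase Criterion and the Minimal Number of Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article asks how many modification signals a prescribed performance controller needs to survive input saturation, and how they must be generated. The controller is the standard cascade of $n$ barriers (odd, and convex on $[0,1)$). The plants are $n$th-order bounded-input bounded-state MIMO strict-feedback systems. We give a complete answer for stable linear mechanisms with nonnegative impulse responses, which may also tighten the performance bounds while keeping them positive. The closed loop has a global solution for every plant and reference if and only if the relative degrees from the saturation deficiency to the successive bounds descend to zero in steps between $1$ and $\nu$, an integrability index of the barrier. Hence $n$ signals are necessary and sufficient for any number of inputs, and for $n\ge2$ a single signal fails under every tuning. The lower bound extends to nonlinear mechanisms whose state enters the bounds affinely, is uniformly bounded before saturation, and contracts them at most exponentially. For the logarithmic barrier and $n\ge 2$, the least worst-case widening among the feasible linear mechanisms, on a chain of stable lags, is a tower of $n-2$ exponentials in the slope of the reference.

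**Index Terms**—Constraint modification, input saturation, minimal order, prescribed performance control.

## I. Introduction

Prescribed performance control (PPC) [2] keeps a tracking error inside a chosen envelope without a model of the plant. For a plant of order $n$, it places one performance bound and one barrier at each of $n$ levels. A saturated actuator cannot always respect these bounds, so many designs add a dynamic mechanism that relaxes them during saturation. The order of this mechanism is the dynamic order of the whole controller.

Chains of auxiliary states are used for this purpose in [3]–[5], and to modify the reference in [6]. The closest of these to our setting is Berger's controller [5] for plants in normal form. It has global solutions, and its bounds are proved to stay bounded when the saturation level is large. The designs [7], [8] need only one bound for amplitude saturation. They place a single barrier on a linear combination of error derivatives, which again requires a normal form. Tightening of the bounds when the input has margin appears in [9].

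Recently, Ni, Huang, Rovithakis and Yan [1] kept all $n$ barriers for strict-feedback plants and modified every bound, in both directions, with one scalar signal. Their guarantee requires one gain to exceed an unknown constant. All of these works give sufficient conditions for a particular design. To our knowledge, it has not been asked which mechanisms can work at all, or whether an order that grows with $n$ can be avoided.

This article answers these questions. *First*, we characterize the stable linear mechanisms with nonnegative impulse responses that work for all plants of the class in [1] (Theorem 1). Once the bounds are kept positive, only relative degrees and the growth of the barrier matter. *Second*, we show that the minimal order is exactly $n$, independently of the number of inputs. This remains true for nonlinear mechanisms that enter the bounds affinely and satisfy two structural hypotheses (Theorem 2). *Third*, for the logarithmic barrier we show that every such linear mechanism that always works overreacts. On a chain of stable lags, its output bound can grow like a tower of $n-2$ exponentials in the slope of a bounded reference, and this height is sharp (Theorem 3).

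*Notation:* $\mathbb I_a^b$ is the set of integers from $a$ to $b$, $*$ is convolution on $[0,t]$, $\mathbf e_l$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. The constants $c,C>0$ may change from line to line. The channel index $j$ is dropped once it is fixed.

## II. Problem Statement

### A. System Description

Consider the plants of [1]:
$$\dot x_i=f_i(\tilde x_i,t)+g_i(\tilde x_i,t)x_{i+1},\quad i\in\mathbb I_1^n,\qquad x_{n+1}:=\operatorname{sat}(u).\tag{1}$$
Here $x_i,u\in\mathbb R^m$, $\tilde x_i=(x_1,\dots,x_i)$, and the output is $x_1$. The map $\operatorname{sat}$ clips $u_j$ to $[-\bar u_j,\bar u_j]$, where $\bar u_j>0$. The functions $f_i,g_i$ are locally Lipschitz in the state and piecewise continuous in $t$.

*Assumption 1:* Under every bounded input, every solution of (1) exists and is bounded on $[0,\infty)$.

*Assumption 2:* The functions $f_i,g_i$ are bounded on compact sets of states, uniformly in $t$.

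*Assumption 3:* The reference $y_d$ is $C^1$, and $y_d,\dot y_d$ are bounded.

All our negative results use only chains of stable lags started at rest:
$$\dot x_i=-x_i+g_ix_{i+1},\quad i\in\mathbb I_1^n,\qquad x(0)=0,\tag{2}$$
with scalar constants $g_i>0$. For these plants, $x$ and $\dot x$ have bounds independent of $u$.

### B. Control Objective

Let $T:(-1,1)\to\mathbb R$ be an odd $C^1$ bijection with $T'>0$ that is convex on $[0,1)$. The choice suggested in [1] is $T_{\log}(s)=\ln\frac{1+s}{1-s}$. Given gains $k_i>0$, the PPC cascade is
$$\xi_{i,j}=\frac{x_{i,j}-\alpha_{i-1,j}}{\psi_{i,j}},\qquad \alpha_{i,j}=-k_iT(\xi_{i,j}),\qquad \alpha_0=y_d,\quad u=\alpha_n.\tag{3}$$
Its modified performance bounds are
$$\psi_{i,j}(t)=\rho_{i,j}(t)+h_{i,j}^\top\sigma(t).\tag{4}$$
The nominal bounds $\rho_{i,j}$ are $C^1$ and bounded, with bounded derivatives and positive infima. The vector $\sigma\in\mathbb R^q$, with $\sigma(0)=0$, is the state of a modification mechanism of *order* $q$.

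The closed loop is defined where all $\psi_{i,j}>0$ and $|\xi_{i,j}|<1$. For the mechanisms below, it has a unique maximal solution on an interval $[0,t_{\max})$. If $t_{\max}<\infty$, the graph of the solution leaves every compact subset of this domain [10, Thm. 54, Prop. C.3.6].

*Definition 1:* For fixed $T,k_i,\rho_{i,j},\bar u_j$, a mechanism is *universal* if $t_{\max}=\infty$ for all plants and references satisfying Assumptions 1–3 and all initial states with $|\xi_{i,j}(0)|<1$.

A universal mechanism thus enforces $|x_{1,j}-y_{d,j}|<\psi_{1,j}$ for all time without plant-dependent tuning.

*Problem:* Determine which mechanisms are universal, their least order, and how far they widen the output bound.

We will often read (3) backwards. Put $S_i(a)=T^{-1}(a/k_i)$. This function is odd, increasing, concave on $[0,\infty)$, and satisfies $|S_i|<1$. Then (3) is equivalent to
$$\alpha_{i-1,j}=x_{i,j}+\psi_{i,j}S_i(\alpha_{i,j}).\tag{5}$$

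## III. Controller Design

### A. Linear Bidirectional Mechanisms

As in [1], define the saturation deficiency and the tightening term by
$$v=\|\operatorname{sat}(u)-u\|_1,\qquad \Delta\hat u=\min\{\|u\|_1-\hat u,0\},$$
where $\hat u>0$. A *linear mechanism* is
$$\dot\sigma=A\sigma+b\,(v+\gamma\Delta\hat u),\qquad\gamma\ge0.\tag{6}$$
Its impulse responses are $\kappa_{i,j}(t)=h_{i,j}^\top e^{At}b$. It is *admissible* if $A$ is Hurwitz and, for all $i,j$,
$$\kappa_{i,j}\ge0,\qquad \gamma\hat u\int_0^\infty\kappa_{i,j}<\inf_t\rho_{i,j}(t).\tag{7}$$
In that case
$$\psi_{i,j}=\varrho_{i,j}+w_{i,j},\qquad \varrho_{i,j}:=\rho_{i,j}+\gamma\kappa_{i,j}*\Delta\hat u,\qquad w_{i,j}:=\kappa_{i,j}*v\ge0.\tag{8}$$
There is $\underline\psi>0$ with $\underline\psi\le\varrho_{i,j}\le\rho_{i,j}$, and $\varrho_{i,j}$ has a Lipschitz constant independent of $u$.

The relative degree $r_{i,j}$ is the least $r\ge1$ with $h_{i,j}^\top A^{r-1}b\ne0$. It is $\infty$ if $\kappa_{i,j}\equiv0$. We set $r_{n+1,j}=0$.

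For boundedness we will also assume that every bound sees the slowest mode. That is, for some $\beta,t_\beta,c,C>0$,
$$\|e^{At}b\|\le Ce^{-\beta t}\ \ (t\ge0),\qquad \kappa_{i,j}(t)\ge ce^{-\beta t}\ \ (t\ge t_\beta).\tag{9}$$

*Remark 1:* The mechanism of [1] is the case $q=1$, $A=-\beta$, $b=1$, $h_{i,j}=c_{i,j}$, where our $\sigma,\gamma$ are their $\sigma/\mu,\gamma/\mu$. Condition (7) is then their condition (22), and all $r_{i,j}$ equal $1$.

### B. A Scheme with $n$ Signals

Combining the chain structure of [3]–[5] with the shared drive of [1] gives
$$\dot\sigma_i=-\beta_i\sigma_i+\sigma_{i+1}\ \ (i<n),\qquad \dot\sigma_n=-\beta_n\sigma_n+v+\gamma\Delta\hat u,\qquad \psi_{i,j}=\rho_{i,j}+c_{i,j}\sigma_i.\tag{10}$$
We take $c_{i,j}>0$, $\beta_i>\beta_n>0$ for $i<n$, and $c_{i,j}\gamma\hat u<\beta_i\cdots\beta_n\inf\rho_{i,j}$. This mechanism is admissible and has $r_{i,j}=n-i+1$. Each $e^{\beta_nt}\kappa_{i,j}(t)$ is nondecreasing with a finite positive limit, so (9) holds.

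## IV. Stability Analysis

Define the *index* of the barrier by
$$\nu=\min\Big\{p\in\{1,2,\dots\}:\ \int_0^1s^{p-1}T(1-s)\,ds<\infty\Big\},\tag{11}$$
with $\min\emptyset=\infty$.

***Theorem 1:*** Consider (3)–(4) with an admissible linear mechanism.

1. The mechanism is universal if and only if all $r_{i,j}$ are finite and
$$1\le r_{i,j}-r_{i+1,j}\le\nu,\qquad\forall i\in\mathbb I_1^n,\ \forall j\in\mathbb I_1^m.\tag{12}$$
2. If it is universal and satisfies (9), then under Assumptions 1–3 all closed-loop signals are bounded on $[0,\infty)$.
3. If it is not universal, then $t_{\max}<\infty$ for some plant (2) and some reference satisfying Assumption 3 with $y_d(0)=0$.

*Proof:* Stage I collects estimates on the filter. Stages II and III prove sufficiency and boundedness. Stages IV and V treat the two ways in which (12) can fail.

**Stage I (filter estimates).** Fix $t_*<\infty$ and work on $[0,t_*)$. Put $v_0=v$ and
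$$v_p(t)=\int_0^t\frac{(t-\tau)^{p-1}}{(p-1)!}v(\tau)\,d\tau,\qquad p\ge1.$$
Let $\kappa\ge0$ have relative degree $r<\infty$, and let $w=\kappa*v$. Then $a:=\kappa^{(r-1)}(0)>0$. Taylor expansion of $\kappa$ and $\dot\kappa$ gives
$$|w-av_r|\le Cv_{r+1},\qquad |\dot w-av_{r-1}|\le Cv_r,\tag{13}$$
with $C$ independent of $v$. For $p\ge1$ the function $v_p$ is nondecreasing. Hence
$$v_{p+1}(t)\le v_{p+1}(t_*-\delta)+\delta v_p(t),\qquad 0<\delta\le t_*.$$
Together with (13), this yields three facts.

- **F1.** If $v_p$ is bounded, so is $v_{p+1}$.
- **F2.** We have $\frac a2v_r-C\le w\le Cv_r$. Here $C$ depends on $v$ only through its bound on a fixed interval $[0,t_*-\delta]$.
- **F3.** Let $r\ge2$. If $v_{r-1}$ is unbounded, then $\dot w\to+\infty$ as $t\to t_*$. Otherwise $\dot w$ has a finite limit.

The last assertion follows by dominated convergence in $\dot w=\dot\kappa*v$, since $|\dot\kappa(t-\tau)|\le C(t_*-\tau)^{r-2}$.

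**Stage II (sufficiency).** We prove a statement that does not involve the plant.

*Claim 1:* Let (12) hold, and let $x,y_d,\rho$ be any Lipschitz signals on a bounded interval $[0,t_*)$. Suppose that $\sigma$ solves (3), (4), (6) there, from any initial value, with all $\psi_{i,j}\ge\underline\psi$. Then $\sigma$ is bounded and $\sup|\xi_{i,j}|<1$.

It suffices to bound $u$. Indeed, $\sigma$ is then bounded by (6), and all $\alpha_{i,j}$ are bounded by (5). We absorb the free response of (6) into the Lipschitz term $\varrho$ of (8).

Fix a channel. By F1 and (12), there is $i\in\mathbb I_0^n$ such that, for $l\in\mathbb I_1^n$, $v_{r_l}$ is bounded exactly when $l\le i$. By F2, $\psi_l$ is bounded for $l\le i$ and tends to infinity for $l>i$. If $\alpha_i$ is bounded, then (3) gives successively $\alpha_l\to0$ for all $l>i$. So we need only bound $\alpha_i$, and we may assume $i\ge1$.

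For $1\le l<i$ we have $r_l-1\ge r_i$, so $\psi_l$ is Lipschitz by F3. Also $|\alpha_l|\le|x_{l+1}|+\psi_{l+1}$ is bounded, so $\xi_l$ stays in a compact subset of $(-1,1)$. By induction, $\alpha_0,\dots,\alpha_{i-1}$ are Lipschitz. Define the gap
$$\zeta=\psi_i-|x_i-\alpha_{i-1}|>0,\qquad\text{so that}\qquad|\alpha_i|=k_iT(1-\zeta/\psi_i).$$
It remains to show that $\inf\zeta>0$.

*Case 1: $r_i=1$.* Then $i=n$. By (13) and $v\ge|u_j|-\bar u_j$, we have $\dot\zeta\ge c|u_j|-C$ almost everywhere. This is positive whenever $\zeta$ is below a fixed threshold.

*Case 2: $r_i\ge2$ and $v_{r_i-1}$ is unbounded.* By F3, $\zeta$ is increasing near $t_*$.

*Case 3: $r_i\ge2$ and $v_{r_i-1}$ is bounded.* Now $\zeta$ is Lipschitz. If $\inf\zeta=0$, then $\zeta\le C(t_*-t)$. Near $t_*$ we therefore have
$$k_iT\big(1-C(t_*-t)\big)\le|\alpha_i|\le C(1+v_{r_{i+1}}).$$
The second inequality follows from (5) and F2 if $i<n$, and from $|u_j|\le\bar u_j+v$ if $i=n$.

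Let $d=r_i-r_{i+1}$. If $d=1$, the display contradicts the boundedness of $v_{r_i-1}$. If $2\le d\le\nu$, then (11) gives
$$v_{r_i-1}(t_*^-)=\int_0^{t_*}\frac{(t_*-\tau)^{d-2}}{(d-2)!}v_{r_{i+1}}(\tau)\,d\tau=\infty,$$
which is again a contradiction. Claim 1 follows.

In closed loop, $x$ and $\dot x$ are bounded on $[0,t_{\max})$ by Assumptions 1 and 2. Claim 1 therefore excludes $t_{\max}<\infty$.

**Stage III (boundedness).** Assume also (9), and let $\eta=e^{-\beta(\cdot)}*v$. Then
$$\|\sigma\|\le C(1+\eta),\qquad \psi_{i,j}(t)\ge c\,\eta(t-t_\beta)\quad(t\ge t_\beta).$$
As observed in [1], the input is unsaturated once all bounds are wide enough, because $x$ and $y_d$ are bounded. Hence $v(t)>0$ and $t\ge t_\beta+1$ imply $\eta(t-t_\beta)\le C$. This bounds both $\eta$ and the integral of $v$ on $[t-t_\beta-1,t-t_\beta]$. That interval therefore contains a time $t'$ with
$$\|\sigma(t')\|+v(t')\le C,\tag{14}$$
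where $C$ is independent of $t$.

We conclude by compactness, in the spirit of [11, Sec. 5]. Suppose that $v(t_N)\to\infty$, and take times $t_N'$ as in (14). Along a subsequence, $\sigma(t_N')$ converges, and the signals $(x,y_d,\rho)(t_N'+\cdot)$ converge uniformly on $I=[0,t_\beta+1]$ to Lipschitz limits. By (14) and (5), the limiting initial data satisfy $|\xi_{i,j}|<1$.

Solve (3), (4), (6) with the limiting data. The right-hand side is locally Lipschitz in $(\sigma,x,y_d,\rho)$. So the shifted solutions converge to this solution uniformly on compact subintervals of its domain. In particular it satisfies $\psi_{i,j}\ge\underline\psi$, and by Claim 1 it exists on all of $I$.

The functions $v(t_N'+\cdot)$ are then uniformly bounded on $I$, a contradiction. Thus $v$ is bounded, and so are $u$, $\sigma$ and all $\alpha_{i,j}$.

**Stage IV (a step smaller than one).** Take a plant (2) and a channel $j$. Prescribe any $C^1$ command $u_j$ with $u_j(0)=0$, and set the other inputs to zero. The plant and the mechanism determine $x$ and $\psi$. Then (5) determines a $C^1$ reference $y_d=\alpha_0$ with $y_d(0)=0$. By uniqueness, the closed loop driven by this reference reproduces $u$. We call it the reference *generated* by $u_j$.

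If $r_1=\infty$, then $\psi_1=\rho_1$, and any reference that rises high enough forces $t_{\max}<\infty$. In all other cases where the degrees are not finite and strictly decreasing, there is $i<n$ with $r_i<\infty$ and $r_i\le r_{i+1}$.

For any $i<n$, define
$$G(x,\psi,\theta)=x_1+\psi_1S_1\Big(x_2+\psi_2S_2\big(\cdots(x_i+\psi_i\theta)\big)\Big),$$
read as $x_1+\psi_1\theta$ when $i=1$. By (5), $y_d=G(x,\psi,S_i(\alpha_i))$. For positive $\psi$, the function $G$ is strictly increasing in $x_1,\dots,x_i$ and $\theta$. If moreover $x_2,\dots,x_i,\theta>0$, then $G>x_1$ and $G$ is strictly increasing in $\psi_1,\dots,\psi_i$.

The next claim holds for any mechanism. A superscript $0$ denotes the value at a time $t_0$.

*Claim 2:* Let $\emptyset\ne J\subset\mathbb I_1^i$, $\lambda\ge0$ and $W>0$. Suppose that $x_2^0,\dots,x_i^0>0$, that $\theta:=S_i(x_{i+1}^0-\psi_{i+1}^0-\lambda W)>0$, and that
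$$G(x^0,\psi^0+W\mathbf e_l,\theta)>y^+:=G(x^0,\psi^0,1),\qquad\forall l\in J.\tag{15}$$
Then there is $\varepsilon>0$, depending only on these data, such that no solution on an interval $[t_0,t_1]$ has all three of the following properties:

- (a) $x_l\ge x_l^0-\varepsilon$ and $\psi_l\ge\psi_l^0-\varepsilon$ for all $l$.
- (b) $\psi_{i+1}-\psi_{i+1}^0\le\lambda W+\varepsilon$ whenever $\max_{l\in J}(\psi_l-\psi_l^0)\le W$.
- (c) $y_d\le y^+$ throughout, and $y_d(t_1)=x_1^0$.

To prove this, put $\theta_\varepsilon=S_i(x_{i+1}^0-\psi_{i+1}^0-\lambda W-2\varepsilon)$. Since $\alpha_i>x_{i+1}-\psi_{i+1}$, we have $S_i(\alpha_i)\ge\theta_\varepsilon$ whenever the maximum in (b) is at most $W$. Suppose that this maximum equals $W$ at some time, with maximizer $l$. For small $\varepsilon$, monotonicity and (15) give at that time
$$y_d\ge G(x^0-\varepsilon\mathbf 1,\ \psi^0-\varepsilon\mathbf 1+W\mathbf e_l,\ \theta_\varepsilon)>y^+.$$
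Otherwise the maximum stays below $W$, and for small $\varepsilon$
$$y_d(t_1)\ge G(x^0-\varepsilon\mathbf 1,\ \psi^0-\varepsilon\mathbf 1,\ \theta_\varepsilon)>x_1^0.$$
Both conclusions contradict (c), which proves the claim.

Under the hypotheses of Claim 2 we have $x_1^0<y_d(t_0)<y^+$. For any $\delta>0$, the reference therefore has a $C^1$ continuation within $[x_1^0,y^+]$ that equals $x_1^0$ from $t_0+\delta$ on. If (a) and (b) are guaranteed on $[t_0,t_0+\delta]$, this continuation forces $t_{\max}\le t_0+\delta$.

Now let $r_i\le r_{i+1}$ with $r_i$ finite. Then $\kappa_{i+1}\le\lambda\kappa_i$ near $t=0$ for some $\lambda$. Fix $W>0$ and put $\bar\rho_l=\limsup_{t\to\infty}\rho_l(t)$. In (2), take $g_1=\dots=g_{n-1}=1$ and choose $g_n$ with
$$g_n\bar u_j>\bar\rho_{i+1}+\lambda W+k_iT\Big(\frac{\bar\rho_i}{\bar\rho_i+W}\Big).\tag{16}$$
Let $u_j$ rise from $0$ to a constant $u_*<\bar u_j$ such that (16) still holds with $u_*$ in place of $\bar u_j$. Use the generated reference. Then $v=0$, $\psi_l\le\rho_l$, and $x_l\to g_nu_*$ for all $l$.

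At a large time $t_0$, all $x_l^0$ are positive and $(\psi_i^0+W)\theta>\psi_i^0$. This is (15) for $J=\{i\}$. Since $v=0$ before $t_0$, every continuation satisfies $0\le w_{i+1}\le\lambda w_i$ on a fixed short interval after $t_0$. The Lipschitz constants of $x$ and $\varrho$ do not depend on the continuation. Hence (a) and (b) hold for small $\delta$, and $t_{\max}<\infty$.

**Stage V (a step larger than $\nu$).** Suppose that the degrees in some channel are finite and strictly decreasing, but $d:=r_i-r_{i+1}>\nu$. Put $r=r_{i+1}$. We construct a command that blows up at $t=1$, while the reference it generates on any plant (2) remains $C^1$.

By (11), $s^{d-2}T(1-s/N)$ is integrable on $(0,1)$ for each integer $N\ge1$. Choose $s_N\in(0,1)$ decreasing to zero so fast that the nonincreasing function
$$\Phi(s)=\sum_{N\ge1}N\,T(1-s/N)\,1_{\{s<s_N\}}$$
satisfies $\int_0^1s^{d-2}\Phi(s)\,ds<\infty$. Define the smooth decreasing function
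$$V(s)=\int_0^1\frac{\tau^{d-1}\Phi(\tau)}{(s+\tau)^{r+d}}\,d\tau,\qquad s>0.$$
For $0<s\le1$ it satisfies
$$s|V'(s)|\le(r+d)V(s),\qquad V(s)\ge cs^{-r}\Phi(s),\qquad\int_0^1s^{r+d-2}V(s)\,ds<\infty.\tag{17}$$
The second bound comes from restricting the integral to $\tau\le s$. The third follows from Tonelli's theorem and $\int_0^\infty s^{r+d-2}(s+\tau)^{-r-d}ds=1/((r+d-1)\tau)$.

Write $s=1-t$. Choose $u_j\in C^1[0,1)$ with $u_j(0)=0$ and $u_j=\bar u_j+V(s)$ for $t\ge\frac12$. Then $v=V(s)$ near $t=1$. We claim that, near $t=1$,
$$v_p\ge c\Phi(s),\qquad s\dot v_p\le Cv_p,\qquad p\in\mathbb I_0^r.\tag{18}$$
For $p=0$ this is (17). For $p\ge1$, the first bound follows from $v_p\ge s^pV(2s)/p!$ and $V(2s)\ge2^{-r-d}V(s)$. The second follows by induction: integrating $\frac d{dt}(sv_p)\le Cv_p$ gives $sv_p\le C(1+v_{p+1})\le Cv_{p+1}$.

For $l>i$, F2, (13) and (18) now give $\psi_l\ge c\Phi(s)\to\infty$ and $s|\dot\psi_l|\le C\psi_l$. It follows that, near $t=1$,
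$$\alpha_l\ge c\Phi(s),\qquad s|\dot\alpha_l|\le C\alpha_l,\qquad l\in\mathbb I_i^n.\tag{19}$$
Indeed, (19) holds for $l=n$ by (17). If it holds for some $l>i$, then $\alpha_{l-1}/\psi_l\to1$ by (5). Moreover,
$$\dot\alpha_{l-1}=\dot x_l+\dot\psi_lS_l(\alpha_l)+\psi_lS_l'(\alpha_l)\dot\alpha_l,\tag{20}$$
and $\alpha_lS_l'(\alpha_l)\le1$ by concavity. This gives (19) for $l-1$.

Concavity and (19) also give
$$\Big|\frac d{dt}S_i(\alpha_i)\Big|\le\frac Cs\,\alpha_iS_i'(\alpha_i)\le\frac{2C}s\big(1-S_i(\alpha_i/2)\big).$$
For every large $N$ and all sufficiently small $s$, the definition of $\Phi$ yields $\alpha_i/2\ge k_iT(1-s/N)$. The right-hand side is then at most $2C/N$. So this derivative tends to zero, and $S_i(\alpha_i)$ extends to a $C^1$ function on $[0,1]$.

For $l\le i$ we have $r_l\ge r+d$, so $v_{r_l-1}$ is bounded by (17) and F1. By F3, $w_l$ extends to a $C^1$ function on $[0,1]$. So do $x$ and $\varrho_l$, because $\operatorname{sat}(u)$ and $\Delta\hat u$ are constant near $t=1$. Hence (5) gives $y_d\in C^1[0,1]$.

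Extend $y_d$ to an eventually constant $C^1$ function. It satisfies Assumption 3, while $u_j\to\infty$ as $t\to1$. Thus $t_{\max}=1$. ∎

*Remark 2:* Widening $\psi_i$ changes $\alpha_i$, which is the center of the next constraint. The lower bound in (12) says that the next constraint must open first. The upper bound limits how late $\psi_i$ may follow, and a stronger barrier permits a longer lag.

For $T_{\log}$ we have $\nu=1$, so $(n,n-1,\dots,1)$ is the *only* universal pattern of relative degrees. If $T(1-s)\asymp s^{-\omega}$ as $s\to0$, then $\nu=\lfloor\omega\rfloor+1$. For example, $T(s)=\tan(\pi s/2)$ allows $2^n$ patterns in each channel.

*Remark 3:* For $n\ge2$, no admissible tuning makes the mechanism of [1] universal. Condition (16), with $\lambda=c_{i+1,j}/c_{i,j}$, is an explicit criterion for its failure.

For $n\ge3$ and $i=1$, this criterion does not involve $c_{n,j}$. If also $\gamma=0$, the reference constructed in Stage IV does not involve it either. Thus increasing $c_{n,j}$, as proposed in [1, Remarks 5 and 8], need not restore feasibility. The threshold $K_{n-1,j}$ of [1] is built from bounds on the closed-loop trajectory, which itself depends on $c_{n,j}$.

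By the Cayley–Hamilton theorem, (12) forces $q\ge r_{1,j}\ge n$. We next extend this bound to mechanisms
$$\dot\sigma=F(\sigma,x,u,t),\qquad\sigma(0)=0,\tag{21}$$
where $F$ is continuous and locally Lipschitz in $(\sigma,x,u)$ wherever the bounds (4) are positive. By (5), this form includes dependence on $y_d$ and on all $\xi_{i,j}$. We impose two hypotheses.

- **H1.** There are a compact set $\Sigma$ and $\underline\psi>0$ such that, for all continuous $x$ and $u$, we have $\sigma\in\Sigma$ and $\psi_{i,j}\ge\underline\psi$ on every initial interval where $v\equiv0$.
- **H2.** There is $\ell>0$ such that $\dot\psi_{i,j}\ge-\ell\psi_{i,j}$ along all solutions.

Both hold for (10) and for the mechanism of [1].

***Theorem 2:*** If a mechanism (4), (21) satisfying H1 and H2 is universal, then $h_{1,j},\dots,h_{n,j}$ are linearly independent for every $j$. The least order of such a mechanism is exactly $n$, for every $m$.

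*Proof:* Order $n$ is attained by (10). Suppose that the vectors of some channel are dependent. The case $h_1=0$ is excluded as in Stage IV. Thus $h_{i+1}=\sum_{l\le i}a_lh_l$ for some $i\in\mathbb I_1^{n-1}$. We apply Claim 2 with $J=\mathbb I_1^i$, $W=1$ and $\lambda=\sum|a_l|$.

By H1, before saturation all bounds lie in an interval $[\underline\psi,\bar\psi]$ independent of the plant. For $l\in J$, the difference
$$G(x,\psi+\mathbf e_l,\theta)-G(x,\psi,1)$$
does not depend on $x_1$. It is positive at $\theta=1$ for $x_2,\dots,x_i\in[1,3]$ and $\psi\in[\underline\psi,\bar\psi]^n$. By compactness, there is $\theta_0\in(0,1)$ such that it is positive on this set for all $\theta\in[\theta_0,1]$.

Fix $X>\bar\psi+\lambda+k_iT(\theta_0)$ and $u_*\in(0,\bar u_j)$. In (2), take $g_n=X/u_*$, $g_i=2/X$, and all other gains equal to $1$. Let $u_j$ rise from $0$ to $u_*$, and use the generated reference. Then $x_l\to2$ for $l\le i$ and $x_{i+1}\to X$. The hypotheses of Claim 2 therefore hold at a large $t_0$.

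On $[t_0,t_0+\delta]$, H2 gives $\psi_l\ge\psi_l^0e^{-\ell\delta}$, so (a) holds for small $\delta$. Furthermore,
$$\psi_{i+1}-\psi_{i+1}^0=\sum_{l\le i}a_l(\psi_l-\psi_l^0)+O(\delta),$$
where the error comes only from $\rho$. Under the premise of (b), and for small $\delta$, we have $|\psi_l-\psi_l^0|\le1$ for all $l\le i$. Hence (b) holds too. The continuation from Stage IV then forces $t_{\max}<\infty$. ∎

It remains to quantify the widening. Theorem 2 of [1] bounds it by $\sup v$, which is not known in advance. We determine its growth in terms of the reference.

Fix a plant (2) and a channel $j$. Let $\mathcal W(B,L)$ be the supremum of $\psi_{1,j}(t)$ over $t\ge0$ and over $C^1$ references with $y_d(0)=0$, $\|y_d\|\le B$ and $\|\dot y_d\|\le L$. Put $E_0(L)=L$ and $E_{p+1}(L)=\exp E_p(L)$.

***Theorem 3:*** Let $T=T_{\log}$ and $n\ge2$.

1. For every admissible universal linear mechanism, of any order, there are $B,c>0$ such that $\mathcal W(B,L)\ge E_{n-2}(cL)$ for all large $L$.
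2. For the chain (10) and every $B$, there is $C$ such that $\mathcal W(B,L)\le E_{n-2}(CL)$ for all $L\ge1$.

*Proof:* **Stage I (lower bound).** By Theorem 1, $r_l=n-l+1$. For $N\ge1$ and $t\in[0,1]$, define
$$z_p(t)=\big(1-t+1/E_p(N)\big)^{-1},\qquad p\in\mathbb I_0^{n-1}.$$
Then $\frac12\le z_0\le\dots\le z_{n-1}$, $z_0\le N$ and $\dot z_p=z_p^2$. For $p\ge1$,
$$\ln z_p\le\min\{(1-t)^{-1},E_{p-1}(N)\}\le2z_{p-1}.\tag{22}$$
Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[\frac12,1]$. Use the reference generated by
$$u_j=\chi\cdot\Big(\bar u_j+M\sum_{p=1}^{n-1}z_p^{\,n-p}\Big),$$
where $M$ is fixed below. All constants in this stage are independent of $N$, and $c_0,c_1,c_2$ are also independent of $M$. On $[0,\frac12]$ the reference is uniformly bounded in $C^1$, so we work on $[\frac12,1]$.

The $(n-p)$-fold integral of $z_p^{n-p}$ equals $\ln z_p/(n-p-1)!+O(1)$. Its higher integrals are bounded, and its lower ones are at most $Cz_p^n$. With (22), this gives
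$$v_n\le C,\qquad v_{n-1}\le Cz_0,\qquad v_{n-l}\le Cz_{l-1}^n\quad(2\le l\le n).$$
By (13) and F2,
$$\psi_1\le C,\quad|\dot\psi_1|\le CN,\quad|\dot\psi_l|\le Cz_{l-1}^n\ \ (l\ge2),\quad\psi_{p+1}\ge c_0M\ln z_p-C\ \ (1\le p<n).\tag{23}$$
Direct differentiation gives $|\dot u_j|\le Cz_{n-1}^n$.

Since $x\ge0$, $u_j\ge\bar u_j$ and $\psi_l\ge\underline\psi$, downward induction in (5) gives $\alpha_p\ge c_1\psi_{p+1}$. Also $S_p(a)=\tanh(a/2k_p)$, so $S_p'(a)\le Ce^{-a/k_p}$ for $a\ge0$. Choosing $M=n/(c_0c_2)$, we obtain
$$\psi_{p+1}S_p'(\alpha_p)\le Ce^{-c_2\psi_{p+1}}\le Cz_p^{-n},\qquad 1\le p<n.\tag{24}$$
Put $P_l=\prod_{p=1}^{l-1}\psi_pS_p'(\alpha_p)$. Iterating (20) yields
$$\dot y_d=\sum_{l=1}^nP_l\big(\dot x_l+\dot\psi_lS_l(\alpha_l)\big)+P_{n+1}\dot u_j.$$
Since $P_l\psi_l=\psi_1\prod_{p=1}^{l-1}\psi_{p+1}S_p'(\alpha_p)$, (24) gives $P_l\le Cz_{l-1}^{-n}$ for $2\le l\le n+1$. By (23), $|\dot y_d|\le CN$. Also $|y_d|\le|x_1|+\psi_1\le C$. Extend the reference beyond $t=1$ with bounds of the same form.

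Choose $\delta\le\frac12$ such that $\kappa_1>0$ on $[\delta,2\delta]$. The solution is global, and $v\ge Mz_{n-1}$ on $[1-\delta,1]$. Therefore
$$\psi_1(1+\delta)\ge c\int_{1-\delta}^1z_{n-1}\,dt\ge c\big(E_{n-2}(N)+\ln\delta\big).$$
Taking $N=L/C$ proves the first assertion.

**Stage II (upper bound).** For (10) and $l<n$, the ratio $\kappa_l/\kappa_{l+1}$ is continuous on $(0,\infty)$ and has finite limits at both ends. Hence (8) and (10) give
$$\psi_l\le C\psi_{l+1},\qquad|\dot\psi_l|\le C\psi_{l+1},\qquad\dot\psi_l\ge c\psi_{l+1}-C\psi_l.\tag{25}$$
Let $Q_l=1+\sup_t\max_{p\le l,\,j}|\alpha_{p,j}|$, so that $Q_0\le1+B$.

Fix $l\in\mathbb I_1^{n-1}$ with $Q_{l-1}<\infty$, any channel, and a time at which $|\xi_l|\ge\frac12$. Then $\psi_l\le CQ_{l-1}$. By (25), $|\dot\psi_p|\le CQ_{l-1}$ for $p<l$. Differentiating (3) and using $T'\le2e^{|T|}$ gives $|\dot\alpha_{l-1}|\le Le^{CQ_{l-1}}$. Since $\psi_{l+1}\ge|\alpha_l|-C$ by (5), we obtain
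$$\psi_l\frac d{dt}|\xi_l|\le|\dot x_l-\dot\alpha_{l-1}|-|\xi_l|\dot\psi_l\le Le^{CQ_{l-1}}-c|\alpha_l|.$$
As $\alpha_l(0)=0$, it follows that $Q_l\le Le^{CQ_{l-1}}$. Thus $Q_1\le CL$ and, by induction, $Q_{n-1}\le E_{n-2}(CL)$.

Finally, $v>0$ requires $|\xi_{n,j}|>S_n(\bar u_j)$ in some channel, and hence $\sigma_n\le CQ_{n-1}$. Above this level $\sigma_n$ decreases. By (25), $\psi_1\le C\psi_n\le CQ_{n-1}$. ∎

*Remark 4:* In Theorem 3, the tracking error itself is bounded independently of $L$. The tower measures how conservative the guaranteed bound can become, and no linear mechanism of the class lowers its height. The theorem concerns the worst case only.

## V. Example

Take $T_{\log}$ and the parameter values of the simulation in [1]:
$$n=m=2,\quad k_i=1,\quad\bar u_j=5,\quad\rho_{i,j}=2e^{-t}+0.01,$$
$$\beta=10,\quad c_{1,j}=0.8,\quad c_{2,j}=1,\quad\hat u=20,\quad\gamma=0.02/4.1.$$
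Apply this single-signal controller to (2) with $g_1=g_2=1$. For $i=1$, $\lambda=1.25$ and $W=0.12$, the right-hand side of (16) is
$$0.01+0.15+\ln\tfrac76<0.32.$$
We may therefore take $u_*=0.32$. The output settles near $0.32$, using less than $7\%$ of the available input. A sufficiently fast $C^1$ decrease of the reference by less than $0.011$ then makes the controller singular in finite time.

Now use the chain (10) with $\beta_1=11$, $\beta_2=10$, $c_{1,j}=8.8$ and $c_{2,j}=1$. It has the same static gains, $\int\kappa_1=0.08$ and $\int\kappa_2=0.1$, and hence the same range of tightening. It is admissible because $0.1\gamma\hat u<0.01$. By Theorem 1, this one extra state gives global, bounded solutions for every second-order two-input plant and reference satisfying Assumptions 1–3, from every initial state inside the constraints.

## VI. Conclusion

For the PPC barrier cascade, an admissible linear mechanism is universal exactly when its relative degrees form the staircase (12). The minimal order is $n$, also among the nonlinear mechanisms of Theorem 2. With the logarithmic barrier, universal linear mechanisms incur a worst-case widening of tower height $n-2$.

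We have not shown that (9) is necessary for boundedness. It also remains open whether fewer than $n$ signals can suffice when the bounds depend nonlinearly on $\sigma$ or may contract arbitrarily fast.
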